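# Diffeomorphic Explanations with Any Prescribed Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient ascent in the base space of a normalizing flow is used to generate counterfactuals, in the expectation that a flow which has learned the data density will follow the data manifold. We determine which geometries this ascent can follow. In dimension at least two, any smooth flow can be modified so that its ascent tracks any prescribed Riemannian gradient ascent, on a given compact region and time interval and up to a constant factor in speed. The modification leaves the density exactly unchanged, is confined to a set of arbitrarily small probability, and works for all classifiers and all inputs at once. As in Nash's $C^1$ embedding theorem, the only constraint is an inequality between metrics, but no additional dimension is needed. In particular, every closed data manifold has a flow that performs intrinsic gradient ascent to any accuracy, and another flow with the same density that reproduces gradient ascent in pixel space.

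## 1. Introduction

A flexible enough description can reproduce any motion. With sufficiently many epicycles, uniform circular motion approximates every periodic orbit, so the success of such a model says little about the law that moves the planet. We show that the coordinates provided by a normalizing flow are just as flexible with respect to gradient ascent.

Dombrowski, Gerken and Kessel (2021) proposed to explain a classifier by gradient ascent in the base space of a flow. They argued that, for a well-trained flow, this amounts to gradient ascent on the data manifold. The same principle is now used for controlled generation and protein design (Ben-Hamu et al., 2024; Winkler et al., 2026).

Two questions lie behind this program. The first is whether the desired coordinates exist. The base space is flat and contractible, while a data manifold can have complicated curvature and topology. The second is whether learning the density selects such coordinates. This includes the question, left open by Dombrowski et al., of whether their explanations withstand manipulation of the model. One theorem answers both: the coordinates exist to any accuracy, and the density does not select them.

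Our contributions are:

- We characterize the gradient dynamics that can be approximated, simultaneously for all classifiers, by flows close to a given flow. Each is attained without changing the density.
- We deduce that flows with identical densities can follow the intrinsic geometry of the data, reproduce pixel-space attacks, or hide a chosen feature from every explanation.
- We prove a counterpart for a finite number of steps with arbitrary learning rate.

## 2. Counterfactual Explanations

Let $X=Z=\mathbb R^N$ with $N\ge2$, and let $q_Z$ be a smooth positive probability density, such as a Gaussian. A *flow* is a smooth diffeomorphism $g:Z\to X$. Its density $q_X$ is the push-forward of $q_Z$.

Let $f\in C^2(X)$ be the score that a classifier gives to the target class. A diffeomorphic explanation of an input $x$ is computed by

$$z^{(t+1)}=z^{(t)}+\lambda\nabla(f\circ g)(z^{(t)}),\qquad z^{(0)}=g^{-1}(x). \tag{1}$$

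The counterfactual is the first point $x^{(t)}=g(z^{(t)})$ at which $f$ reaches a given threshold. As $\lambda\to0$, these points follow the equation

$$\dot x=\gamma^{-1}(x)\nabla f(x),\qquad \gamma^{-1}=(Dg\,Dg^T)\circ g^{-1}, \tag{2}$$

which we call the *latent ascent* of $f$ through $g$.

More generally, a locally Lipschitz field $A$ of symmetric matrices defines the *$A$-ascent*

$$\dot x=A(x)\nabla f(x). \tag{3}$$

The choice $A=I$ is ascent in pixel space, the standard source of adversarial examples. If $A$ is the inverse of a Riemannian metric, (3) is gradient ascent for that metric. If $A$ projects onto the tangent spaces of a manifold $\mathcal D$, it is intrinsic gradient ascent on $\mathcal D$.

Equations (2) and (3) agree for all $f$ only if $A=\gamma^{-1}$. Since $\gamma$ is flat, this is impossible for curved or degenerate geometries. We therefore ask for agreement to arbitrary accuracy.

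**Definition.** Flows $g_j$ *emulate* $A$ if, for every compact $K\subset X$ and all $L,\epsilon>0$, the following holds for all large $j$. Let $f$ have first and second derivatives bounded by $L$ on the unit neighborhood of $K$. Let $x:[0,T]\to K$ be any $A$-ascent of $f$ with $T\le L$. Then the latent ascent of $f$ through $g_j$ starting at $x(0)$ exists on $[0,T]$ and is within $\epsilon$ of $x(t)$ at every time $t$.

The flows $g_j$ are chosen before the classifier, and no exceptional inputs are allowed.

Emulation implies convergence of the counterfactuals. Indeed, if $A\ge0$, then $f$ has positive derivative along every nonconstant $A$-ascent. The point at which it first reaches the threshold is therefore stable under uniform approximation of the path.

## 3. Construction of Flows

Let $\mathcal G$ be the group of smooth diffeomorphisms of $Z$ that preserve the measure $q_Z$ and equal the identity outside a compact set. For $\Phi\in\mathcal G$, the flows $g$ and $g\circ\Phi$ have the same density. They thus have the same likelihood on every dataset and the same KL-divergence from the data.

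For $1\le p<\infty$, we measure the size of the modification by

$$\|\Phi\|_p=\sup_z|\Phi(z)-z|+q_Z(\operatorname{supp}\Phi)+\|D\Phi-I\|_{L^p(q_Z)}+\|(D\Phi)^{-1}-I\|_{L^p(q_Z)},$$

where $\operatorname{supp}\Phi$ is the closure of $\{\Phi\neq\mathrm{id}\}$. Note that $\|\Phi^{-1}\|_p=\|\Phi\|_p$.

We outline the construction in two dimensions. Write $\xi$ for the gradient of $f\circ g$.

**Walls:** Take the additive coupling $(z_1,z_2)\mapsto(z_1+j^{-1}G'(jz_2),z_2)$ as new coordinates, with $G$ periodic. Gradient ascent in these coordinates satisfies

$$\dot z_2=\xi_2-G''(jz_2)\,\xi_1 .$$

If $G''$ takes large values of both signs, the right-hand side has zeros, which the trajectory cannot cross. It slides along them in the $z_1$-direction at its original speed. These walls may occupy an arbitrarily small fraction of the space.

**Gates:** On a coarser scale, we switch the walls off in a fraction $1-\theta$ of the space. The average velocity becomes $(\xi_1,(1-\theta)\xi_2)$. This is again linear in $\xi$, and corresponds to adding a rank-one term to the metric.

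**Tilting:** The walls fail when $\xi$ is almost normal to them, and some classifiers have this property along entire trajectories. We therefore let the normal oscillate slightly, faster than the gradient of the classifier can follow.

Repeating these three steps adds any sum of rank-one terms to the metric.

## 4. Theoretical Analysis

Our main result is proved in Supplement A.1.

**Theorem 1.** *Let $g$ be a flow with induced metric $\gamma$, and let $A$ be a locally Lipschitz field of symmetric matrices on $X$. The following are equivalent:*

*(a) $0\le A\le\gamma^{-1}$ everywhere.*

*(b) There are $\Phi_j\in\mathcal G$, with $\|\Phi_j\|_p\to0$ for every $p<\infty$, such that the flows $g\circ\Phi_j$ emulate $A$.*

*(c) $A$ is emulated by some flows $g_j$ with $g_j^{-1}\to g^{-1}$ locally uniformly.*

The equivalence of (b) and (c) says that preserving the density costs nothing. The upper bound in (a) limits only the speed. Given any $A\ge0$ and a compact set $K$, choose a cutoff $\chi$ equal to one on $K$. Then $c\chi A$ satisfies (a) for a small constant $c>0$. This constant does not depend on the desired accuracy, and it merely rescales time. We say that $A$ is *emulated on $K$ up to speed*.

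The restriction $p<\infty$ is sharp. If $\Phi_j\to\mathrm{id}$ and $D\Phi_j\to I$ uniformly, the induced metrics converge and only $A=\gamma^{-1}$ is possible. The assumption $N\ge2$ is also needed, since $\mathcal G$ is trivial in one dimension.

For each flow in Theorem 1, the iteration (1) approximates (2) once $\lambda$ is small enough. One might hope that larger steps jump over the fine structure and restore the original behavior. A second construction, given in Supplement A.2, shows that they offer no protection.

**Theorem 2.** *Let $B$ be a smooth field of symmetric positive definite matrices on $Z$, with $\det B=1$ everywhere and $B=I$ outside a compact set. For all $L\in\mathbb N$ and $\epsilon>0$, there is a nonempty finite list of maps $\Phi\in\mathcal G$, each uniformly within $\epsilon$ of the identity, with the following property.*

*Take any flow $g$, input $x$ and learning rate $\lambda\in(0,L]$, and any $f$ such that $F=f\circ g$ has first and second derivatives bounded by $L$. Define*

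$$\bar z^{(t+1)}=\bar z^{(t)}+\lambda B(\bar z^{(t)})\nabla F(\bar z^{(t)}),\qquad \bar z^{(0)}=g^{-1}(x). \tag{4}$$

*For all but a fraction $\epsilon$ of the list, iteration (1) with the flow $g\circ\Phi$ produces points $x^{(t)}$ with $|g^{-1}(x^{(t)})-\bar z^{(t)}|\le\epsilon$ for $0\le t\le L$.*

The determinant condition does not restrict the paths. Given a smooth $A>0$, normalize $Dg^{-1}(A\circ g)Dg^{-T}$ to determinant one and raise it to the power of a cutoff function. Where the cutoff equals one, (4) is then an Euler scheme for the $A$-ascent with a change of time.

## 5. Applications

Let $\mathcal D\subset X$ be any compact smooth submanifold without boundary. Let $S$ be a closed tube around it, thin enough that the nearest-point projection $\pi$ is smooth near $S$. Let $g$ be any flow, for example one trained on data in $S$. In the corollaries, $f$ ranges over all functions with first and second derivatives bounded by $L$.

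**Intrinsic Explanations:** The desired coordinates exist, whatever the curvature, topology and codimension of $\mathcal D$.

**Corollary 1.** *There is $c>0$ such that, for all $L,\epsilon>0$, some flow with the same density as $g$ has the following properties for every $f$ and all $t\le L$:*

- *Every latent ascent starting in $S$ changes its distance to $\mathcal D$ by at most $\epsilon$.*
- *Every latent ascent starting on $\mathcal D$ is within $\epsilon$ of the intrinsic ascent $\dot x=c\operatorname{grad}_{\mathcal D}f$ with the same starting point.*

*Proof.* Let $P(x)$ be the orthogonal projection onto $T_{\pi(x)}\mathcal D$. Apply Theorem 1 to $c\chi P$, with a cutoff $\chi$ equal to one on $S$. The gradient of $\frac12\operatorname{dist}(x,\mathcal D)^2$ is $x-\pi(x)$, which $P$ annihilates. Hence this ascent preserves the distance to $\mathcal D$. On $\mathcal D$, we have $P\nabla f=\operatorname{grad}_{\mathcal D}f$. $\square$

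The finite time horizon cannot be removed. For $f(x)=x_1$, the derivative of $f$ along (2) is bounded below on compact sets, so the latent ascent through any flow eventually leaves each of them.

**Adversarial Explanations:** Taking $A=I$ gives the opposite behavior.

**Corollary 2.** *For every compact $K$ there is $c>0$ with the following property. For all $L,\epsilon>0$, some flow with the same density as $g$ reproduces, within $\epsilon$ and up to time $L$, every pixel-space ascent $\dot x=c\nabla f$ that stays in $K$.*

For example, let $f$ be a sigmoid of $x_1$. Pixel-space ascent carries all of $S$ along straight lines to distance more than one from $\mathcal D$. For suitable $K$, $L$ and $\epsilon$, so does the modified flow. Consequently, no assumption on the learned density, not even zero KL-divergence, guarantees that latent ascent stays near the data.

**Hidden Features:** Emulating $A=\operatorname{diag}(0,1,\dots,1)$ on $K$ up to speed gives flows whose ascents in $K$ change the first feature arbitrarily little. The provider of a flow can thus conceal the influence of a protected attribute on classifiers that have not yet been trained.

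**Tangent Space:** In Theorem 1(b), the modified flow agrees with $g$, together with all derivatives, on an open set of probability tending to one. Suppose that the singular vectors of $Dg$ recover the tangent spaces of $\mathcal D$. Then the flow of Corollary 2 recovers them equally well at nearly every sample, although its ascent ignores them. Inspecting Jacobians at random samples therefore cannot certify a flow. Since the modifications are small in every $\|\cdot\|_p$, the behavior of latent ascent is not continuous in these Sobolev distances either.

**Natural Gradients:** Take $g=\mathrm{id}$ and let $A$ be a smooth inverse Fisher metric or inverse Hessian of a mirror map. On compact sets, natural gradient flow and mirror flow are then limits of ordinary gradient flows under reparametrizations in the same dimension, up to speed. The reparametrizations do not depend on the objective.

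## 6. Related Works

Dombrowski et al. (2021) derived (2) and argued that small KL-divergence suppresses the normal components of $\gamma^{-1}$; see also Dombrowski et al. (2022). The argument of the former paper takes $\gamma$ to be a product metric in coordinates adapted to the data. Corollary 2 shows that some such additional hypothesis on the flow is indispensable. Winkler et al. (2026) consider a diffeomorphism onto the data manifold and identify latent descent with Riemannian descent for the push-forward metric. Kharitenko et al. (2025) point out that recovering the intrinsic gradient requires changing the latent inner product, and that one chart may not suffice. Corollary 1 shows that one global chart with the Euclidean inner product suffices to any accuracy.

It is well known that a density determines a generator only up to measure-preserving maps (Hyvärinen & Pajunen, 1999; Horvat & Pfister, 2024). Theorem 1 determines the gradient dynamics that this freedom permits. Earlier manipulations of explanations alter the classifier (Anders et al., 2020; Slack et al., 2021), which we leave untouched.

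Amid and Warmuth (2020) asked which mirror flows are reparametrized gradient flows. Their criterion, also used by Ghai et al. (2022), is the exact identity $A\circ g=Dg\,Dg^T$, which forces flatness in equal dimension. Li et al. (2022) obtain every mirror flow through Nash's smooth embedding theorem, using a gradient flow constrained to a submanifold of a larger space. Our result is approximate, but it is unconstrained, keeps the dimension, and preserves a prescribed measure.

The inequality in (a) and the strategy of adding rank-one terms come from Nash (1954) and Kuiper (1955); see also Gromov (1986). There the induced metrics converge, whereas here only the trajectories do. Localized volume-preserving shears are standard in convex integration (Müller & Šverák, 1999). Pinning by oscillating energies was studied by Abeyaratne et al. (1996) and Menon (2002), and the scalar averaging in Lemma 3 is classical (Piccinini, 1978). Theorem 2 builds on the idea of prescribing a derivative outside a small set (Alberti, 1991; Goldstein et al., 2023). That idea does not give Theorem 1, because continuous trajectories can spend much of their time in the exceptional set.

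## 7. Conclusion

Flows with one and the same density can make gradient ascent follow any geometry. The coordinates sought for diffeomorphic explanations therefore exist to any accuracy, but any guarantee for a trained flow must use its architecture, regularity or training procedure. Our constructions oscillate rapidly. We give no bound on the size of networks representing them, and we do not claim that ordinary training produces them. Determining the network size needed to emulate a curved geometry to a given accuracy is a natural next problem.

## A. Proofs

### A.1. Proof of Theorem 1

We first establish five lemmas. Throughout them, $p<\infty$ is fixed.

**Laws and their limits.** The intermediate dynamics will be nonlinear in the gradient. A *law* is a continuous map $V:Z\times\mathbb R^N\to\mathbb R^N$ with $V(z,\xi)=\xi$ for $z$ outside a compact set. A matrix field $B$ is *admissible* if it is smooth, symmetric, positive definite, and equal to $I$ outside a compact set. We identify it with the law $B(z)\xi$.

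For $L\in\mathbb N$, let $\mathcal T_L(V)$ be the set of pairs $(\alpha,z)$ such that:

- the force $\alpha:Z\to\mathbb R^N$ is bounded by $L$ and is $L$-Lipschitz;
- the curve $z:[0,L]\to Z$ solves $\dot z=V(z,\alpha(z))$, with $|z(0)|\le L$.

Solutions exist by Peano's theorem but need not be unique. Fix a metric on pairs that induces locally uniform convergence of $\alpha$ and uniform convergence of $z$. By Arzelà–Ascoli, $\mathcal T_L(V)$ is compact.

Let $d_L(U,V)$ be the largest distance from a point of $\mathcal T_L(U)$ to the set $\mathcal T_L(V)$. This quantity satisfies the triangle inequality. We write $V_j\Rightarrow V$ if $d_L(V_j,V)\to0$ for every $L$.

In Lemmas 3–5, the laws $V_j$ are bounded uniformly in $j$ and $z$ for $|\xi|\le L$. To prove $V_j\Rightarrow V$, it then suffices to take pairs $(\alpha_j,z_j)\in\mathcal T_L(V_j)$ converging along a subsequence to $(\alpha,z)$, and to show that $\dot z=V(z,\alpha(z))$. In this situation we write $\xi_j(t)=\alpha_j(z_j(t))$. These functions are uniformly Lipschitz and converge uniformly to $\xi(t)=\alpha(z(t))$.

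For $\Phi\in\mathcal G$, define the pull-back

$$\Phi^*V(z,\xi)=D\Phi(z)^{-1}\,V\big(\Phi(z),D\Phi(z)^{-T}\xi\big).$$

It satisfies $(\Phi\circ\Psi)^*=\Psi^*\Phi^*$. Define the cost of passing from $U$ to $V$ by

$$C(U,V)=\inf\Big\{\limsup_j\|\Phi_j\|_p:\ \Phi_j\in\mathcal G,\ \Phi_j^*U\Rightarrow V\Big\}\in[0,\infty].$$

**Lemma 1.** *(i) If $V_k\Rightarrow V$, then $C(U,V)\le\limsup_kC(U,V_k)$.*

*(ii) If $C(U,V)=C(V,W)=0$, then $C(U,W)=0$.*

*Proof.* (i) We may assume that the costs are finite. Choose $\Phi_k$ with $\|\Phi_k\|_p\le C(U,V_k)+1/k$ and $d_L(\Phi_k^*U,V_k)\le1/k$ for all $L\le k$. The triangle inequality gives $\Phi_k^*U\Rightarrow V$. Taking $V_k=V$ also shows that a finite cost is attained by some sequence.

(ii) Pull-back by a fixed $\Psi\in\mathcal G$ preserves the convergence $\Rightarrow$. Indeed, $z$ is a trajectory of $\Psi^*V$ with force $\alpha$ exactly when $\Psi(z)$ is a trajectory of $V$ with force $(D\Psi^{-T}\alpha)\circ\Psi^{-1}$. The transformed forces and initial points obey a bound $L'\ge L$ depending only on $L$ and $\Psi$. One extends the transformed curves to $[0,L']$, extracts a limit there, and transforms back.

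Now take $\Phi_j^*U\Rightarrow V$ with $\|\Phi_j\|_p\to0$. Then $(\Phi_j\circ\Psi)^*U\Rightarrow\Psi^*V$. The chain rule and the invariance of $q_Z$ give $\limsup_j\|\Phi_j\circ\Psi\|_p\le\|\Psi\|_p$. Thus $C(U,\Psi^*V)\le\|\Psi\|_p$. Apply (i) to a sequence $\Psi_k^*V\Rightarrow W$ with $\|\Psi_k\|_p\to0$. $\square$

**Shears.** Let $\varphi:Z\to\mathbb R$ be smooth, with nowhere vanishing gradient $n=\nabla\varphi$. Let $u$ be a smooth compactly supported vector field with $u\cdot n=0$. Put $\Omega=q_Z(un^T-nu^T)/|n|^2$. For smooth $h:\mathbb R\to\mathbb R$, define

$$v[h,u]=q_Z^{-1}\operatorname{div}\big(h(\varphi)\Omega\big)=h'(\varphi)\,u+h(\varphi)\,q_Z^{-1}\operatorname{div}\Omega, \tag{5}$$

where the divergence is taken row by row. Since $\Omega$ is antisymmetric, $\operatorname{div}(q_Zv[h,u])=0$. The time-one map of a finite sum of such fields therefore lies in $\mathcal G$.

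**Lemma 2.** *Let $U$ be a matrix field whose columns $u_i$ are as above, and let $G=(G_i)$ be smooth and $1$-periodic. Let $\Phi_j$ be the time-one map of $v_j=\sum_iv[j^{-2}G_i(j\,\cdot),u_i]$. Along orbits of $v_j$ for $|t|\le1$, both $z$ and $j\varphi(z)$ change by $O(1/j)$. Moreover, uniformly in $z$,*

$$D\Phi_j(z)^{\pm1}=I\pm U(z)\,G''(j\varphi(z))\,n(z)^T+O(1/j). \tag{6}$$

*If $G$ vanishes on $[\ell,1]$, where $0<\ell<1$, then*

$$\limsup_j\|\Phi_j\|_p\le\ell+2\ell^{1/p}\sup_{z,\tau}|U(z)G''(\tau)n(z)^T|.$$

*Proof.* Equation (5) and $u_i\cdot n=0$ give

$$v_j=O(1/j),\qquad n\cdot v_j=O(1/j^2),\qquad Dv_j=UG''(j\varphi)n^T+O(1/j).$$

The first two estimates give the statement about orbits. Hence, along an orbit, $Dv_j$ differs by $O(1/j)$ from a constant matrix whose square is zero. The variational equation gives (6).

If $G$ vanishes on $[\ell,1]$, then $\operatorname{supp}\Phi_j\subset\{j\varphi\in[0,\ell]+\mathbb Z\}$. The probability of the latter set tends to $\ell$, because the distribution of $\varphi$ under $q_Z$ has a density. Together with (6), this proves the last claim. $\square$

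**Walls.** Fix an admissible $B$ and a function $\varphi$ as above. Set

$$\kappa=n\cdot Bn,\qquad \nu=Bn/\kappa,\qquad \Pi=B-\kappa\nu\nu^T,\qquad c=n\cdot B\xi .$$

Then $\Pi$ is symmetric, $\Pi n=0$, $n\cdot\nu=1$, and

$$B\xi=\Pi\xi+c\,\nu. \tag{7}$$

Fix $\ell\in(0,1)$. Choose a smooth $1$-periodic $G:\mathbb R\to\mathbb R^N$, vanishing on $[\ell,1]$, such that $s=G''$ satisfies $|s|\le1$ and passes through every standard basis vector and its negative. Rescaled odd bump functions with disjoint supports provide its components.

For $c\in\mathbb R$ and $y\in\mathbb R^N$, define

$$R(c,y)=\Big(\int_0^1\frac{d\tau}{c-s(\tau)\cdot y}\Big)^{-1}$$

if $c-s(\tau)\cdot y$ has no zero, and $R(c,y)=0$ otherwise. Then

$$R(c,y)\text{ lies between }0\text{ and }c,\qquad R(c,0)=c,\qquad R(c,y)=0\ \text{ if }|c|\le|y|_\infty . \tag{8}$$

The first property is the inequality between harmonic and arithmetic means, since $s$ has mean zero. The last follows from the intermediate value theorem.

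If a periodic Lipschitz function $r_0$ has a zero, then

$$\int_0^1\frac{d\tau}{|r_0(\tau)|+\eta}\to\infty\qquad\text{as }\eta\downarrow0. \tag{9}$$

This shows that $R$ is continuous at parameters for which $c-s\cdot y$ has a zero. Continuity at the other parameters is clear.

**Lemma 3.** *Let $b\ge0$ be smooth and compactly supported, and define the law*

$$V_b(z,\xi)=\Pi\xi+R(c,\kappa b\,\Pi\xi)\,\nu .$$

*Then $C(B,V_b)\le\ell+2\ell^{1/p}\sup_z\big(b\,|\Pi|\,|n|\big)$.*

*Proof.* Apply Lemma 2 with $U=b\Pi$. It remains to show that $\Phi_j^*B\Rightarrow V_b$. Put

$$\Sigma(z,\tau)=b\Pi s(\tau),\qquad r(z,\xi,\tau)=c-\kappa\,\Sigma\cdot\xi=c-s(\tau)\cdot\kappa b\Pi\xi .$$

We have $B(I-n\Sigma^T)\xi=\Pi\xi+r\nu$. By (6), with $\tau=j\varphi(z)$ and bounded $\xi$,

$$\Phi_j^*B(z,\xi)=\Pi\xi+r\,(\nu-\Sigma)+O(1/j).$$

Take convergent pairs $(\alpha_j,z_j)$. Set $\psi_j=\varphi(z_j)$ and $\psi=\varphi(z)$. Since $n\cdot\Sigma=0$,

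$$\dot\psi_j=r(z_j,\xi_j,j\psi_j)+O(1/j),\qquad \dot z_j=\Pi\xi_j+\dot\psi_j\,\nu-\dot\psi_j\,\Sigma(z_j,j\psi_j)+O(1/j).$$

The term containing $\Sigma$ integrates to $O(1/j)$, because

$$\frac{d}{dt}\Big[j^{-1}(b\Pi)(z_j)\,G'(j\psi_j)\Big]=\dot\psi_j\,\Sigma(z_j,j\psi_j)+O(1/j).$$

The bounded functions $\dot\psi_j$ converge weakly to $\dot\psi$. Hence $\dot z=\Pi\xi+\dot\psi\,\nu$ almost everywhere.

To compute $\dot\psi$, fix $t_0$ and put $r_0=r(z(t_0),\xi(t_0),\cdot)$. For every $\eta>0$ there is an interval around $t_0$ on which $|\dot\psi_j-r_0(j\psi_j)|\le\eta$ for all large $j$.

If $r_0$ has no zero, divide by $r_0(j\psi_j)$, integrate, and let $j\to\infty$. On that interval this gives

$$\big(\psi(t)-\psi(t_0)\big)\int_0^1\frac{d\tau}{r_0}=(t-t_0)\big(1+O(\eta)\big).$$

If $r_0$ has a zero, divide instead by $|r_0(j\psi_j)|+\eta$ to obtain

$$|\psi(t)-\psi(t_0)|\int_0^1\frac{d\tau}{|r_0|+\eta}\le|t-t_0| .$$

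Let $t\to t_0$ and then $\eta\to0$, using (9) in the second case. In both cases $\dot\psi(t_0)=R(c,\kappa b\Pi\xi)$. Thus $z$ is a trajectory of $V_b$. $\square$

**Gates.** We next vary the wall strength $b$ in a pattern that is sampled evenly by motion in every direction along the walls.

**Lemma 4.** *Suppose that there is a smooth map $w:Z\to\mathbb R^{N-1}$ with $\ker Dw=\mathbb R\nu$ everywhere. Let $\beta(z,\sigma)\ge0$ be smooth, compactly supported in $z$, and $1$-periodic in $\sigma$. Define*

$$W(z,\xi)=\Pi\xi+\nu\int_0^1R\big(c,\kappa\beta(z,\sigma)\Pi\xi\big)\,d\sigma .$$

*Then $C(B,W)\le\ell+2\ell^{1/p}\sup_{z,\sigma}\big(\beta\,|\Pi|\,|n|\big)$.*

*Proof.* Let $Q(y)=\sum_{a=1}^{N-1}2^a\cos y_a$. For $v\ne0$, the analytic function $\tau\mapsto Q(y+\tau v)$ is nonconstant. Indeed, its coefficient at frequency $|v|_\infty$ is half a nonempty sum of complex numbers whose moduli are distinct powers of two. Such a sum cannot vanish.

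It follows that, for every nonzero integer $d$,

$$\int_0^1\exp\big(2\pi i\,dk\,Q(y+\tau v)\big)\,d\tau\to0\qquad\text{as }k\to\infty, \tag{10}$$

uniformly in $y$ and in $v$ from a compact set of nonzero vectors. To check uniformity, it suffices by periodicity to consider a convergent sequence $(y_k,v_k)$. The functions $Q(y_k+\tau v_k)$ converge in $C^2[0,1]$ to a function with finitely many critical points. Remove arbitrarily short intervals around these points and integrate by parts on the rest.

Set $b_k(z)=\beta\big(z,kQ(k^2w(z))\big)$. By Lemmas 1(i) and 3, it suffices to show that $V_{b_k}\Rightarrow W$. These laws are uniformly bounded by (8).

Take convergent pairs $(\alpha_k,z_k)$. Put $w_k=w(z_k)$ and $\sigma_k=kQ(k^2w_k)$. By continuity of $R$, uniformly in $t$,

$$\dot z_k=\Pi\xi+H(t,\sigma_k(t))+o(1),\qquad H(t,\sigma)=R\big(c,\kappa\beta(z,\sigma)\Pi\xi\big)\nu,$$

where $\Pi\xi$ and the continuous function $H$ are evaluated along the limit $(z(t),\xi(t))$. We must show that $H(t,\sigma_k(t))$ converges weakly to $\int_0^1H(t,\sigma)\,d\sigma$.

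At times when $\Pi\xi=0$, the function $H$ does not depend on $\sigma$, by (8). The remaining times form a relatively open set. It therefore suffices to treat a compact interval $E$ on which $\Pi\xi\neq0$.

Since $Dw\,\nu=0$, we have $\dot w_k=(Dw\,\Pi)(z_k)\,\xi_k$. These functions are uniformly Lipschitz in time. They are bounded away from zero on $E$ for large $k$, because $\Pi\xi\in n^\perp$ and $Dw$ is injective on $n^\perp$.

Divide $E$ into intervals of length $k^{-2}$ and a shorter remainder. On the interval starting at $t_0$,

$$\sigma_k(t_0+\tau/k^2)=kQ\big(k^2w_k(t_0)+\tau\dot w_k(t_0)\big)+O(1/k),\qquad0\le\tau\le1 .$$

By (10), the integral of $e^{2\pi i d\sigma_k}$ over $E$ tends to zero for every integer $d\ne0$. The same holds on every subinterval. Approximating $H$ uniformly by trigonometric polynomials in $\sigma$, with step functions of $t$ as coefficients, gives the weak convergence. $\square$

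**Tilting.** The next lemma removes the exceptional directions and recovers a linear law.

**Lemma 5.** *Let $B$ be admissible, $e$ a constant unit vector, and $\theta:Z\to[0,1)$ smooth and compactly supported. Define*

$$B'=B-\theta\,\frac{Be\,e^TB}{e\cdot Be}.$$

*Then $C(B,B')=0$.*

*Proof.* Since $N\ge2$, we can choose a unit vector $e'$, not parallel to $e$, so close to $e$ that $\inf_ze'\cdot B(z)e>0$. For large integers $m$, use

$$\varphi_m(z)=e\cdot z+m^{-3/2}\sin(m\,e'\cdot z),\qquad n_m=e+m^{-1/2}\cos(m\,e'\cdot z)\,e' .$$

Let $\kappa_m,\nu_m,\Pi_m,c_m$ be the associated quantities. For bounded $\xi$, they differ uniformly by $O(m^{-1/2})$ from those associated with $n=e$.

The field $\nu_m$ is smooth and bounded, and $e\cdot\nu_m\ge1/2$. Each of its orbits therefore crosses $e^\perp$ exactly once, transversally. Sending a point to this crossing gives a map $w$ as required by Lemma 4.

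Choose a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Set

$$\beta_m(z,\sigma)=m\,\zeta(m\sigma)\,\zeta\big(m(\theta(z)-\sigma)\big),\qquad0\le\sigma\le1 .$$

This extends smoothly and periodically in $\sigma$. It vanishes for $\sigma\in[\theta,1]$ and equals $m$ for $\sigma\in[1/m,\theta-1/m]$.

Apply Lemma 4 with $\ell=2^{-m}$, and call the resulting law $W_m$. Then $C(B,W_m)=O(m2^{-m/p})\to0$. By Lemma 1(i), it remains to prove $W_m\Rightarrow B'$.

By (8), we can write

$$W_m(z,\xi)=\Pi_m\xi+\rho\,c_m\nu_m,\qquad1-\theta\le\rho\le1. \tag{11}$$

Call $(z,\xi)$ *exceptional* if $|c_m|>m\kappa_m|\Pi_m\xi|_\infty$. At other points, (8) allows us to take $\rho\le1-\theta+2/m$. For bounded $\xi$, this gives

$$W_m(z,\xi)=B'\xi+O(m^{-1/2})\qquad\text{at nonexceptional points.} \tag{12}$$

At exceptional points, $\Pi_m\xi=O(1/m)$. Multiplying (7) by $B^{-1}$ then gives

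$$\xi=\mu\,n_m+O(1/m),\qquad\mu=c_m/\kappa_m . \tag{13}$$

Take any $(\alpha_m,z_m)\in\mathcal T_L(W_m)$ and fix $\eta>0$. We claim that the exceptional times with $|\xi_m|\ge\eta$ have measure $O(m^{-1/4})$. The constants in the proof of this claim may depend on $L$ and $\eta$, but not on the pair.

Divide $[0,L]$ into intervals of length $1/m$. Consider one such interval $E$ that contains an exceptional time $t_0$ with $|\xi_m(t_0)|\ge\eta$. Let $\mu_0$ be the coefficient in (13) at $t_0$. It is bounded, and $|\mu_0|\ge\eta/2$ for large $m$. Put $\vartheta(t)=m\,e'\cdot z_m(t)$.

On $E$, we have $\xi_m(t)=\xi_m(t_0)+O(1/m)$. At every exceptional $t\in E$, (13) therefore yields

$$\mu\big(e+m^{-1/2}\cos\vartheta(t)\,e'\big)=\mu_0\big(e+m^{-1/2}\cos\vartheta(t_0)\,e'\big)+O(1/m).$$

Comparing coefficients of the independent vectors $e$ and $e'$ gives $\mu=\mu_0+O(1/m)$ and then

$$\cos\vartheta(t)=\cos\vartheta(t_0)+O(m^{-1/2}). \tag{14}$$

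On the other hand, on all of $E$ we have $\xi_m=\mu_0e+O(m^{-1/2})$, and hence $\Pi_m\xi_m=O(m^{-1/2})$. By (7) and (11),

$$\dot\vartheta=m\big(\rho\,\mu_0\;e'\cdot Be+O(m^{-1/2})\big),\qquad1-\max\theta\le\rho\le1 .$$

Thus $\vartheta$ is monotone on $E$, with speed bounded above and below by positive multiples of $m$. In particular, it covers an interval of bounded length. Within such an interval, the angles satisfying (14) have measure $O(m^{-1/4})$, uniformly in $\vartheta(t_0)$. The exceptional times in $E$ therefore have measure $O(m^{-5/4})$. Summing over at most $Lm$ intervals proves the claim.

When $|\xi_m|<\eta$, both $W_m(z_m,\xi_m)$ and $B'\xi_m$ are bounded by a fixed multiple of $\eta$. Combine this with (12) and the claim, and let first $m\to\infty$ and then $\eta\to0$. We obtain

$$\int_0^L|\dot z_m-B'(z_m)\xi_m|\,dt\to0 .$$

Every limit of the pairs thus belongs to $\mathcal T_L(B')$. $\square$

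We now prove the three implications of the theorem. Put

$$B=Dg^{-1}(A\circ g)\,Dg^{-T}.$$

In the coordinate $z=g^{-1}(x)$, the $A$-ascent reads $\dot z=B\nabla(f\circ g)$, and condition (a) reads $0\le B\le I$.

*Proof that (a) implies (b).* Fix $k\in\mathbb N$. Mollify $B$ and take a convex combination with $I/2$. This gives a smooth symmetric field $\tilde B$ with $0<\tilde B<I$ and $|\tilde B-B|\le1/k$ on the ball of radius $k$. Put $M=\tilde B^{-1}-I>0$, choose a cutoff $\chi\ge0$ equal to one on that ball, and define the admissible field

$$B_k=(I+\chi M)^{-1}.$$

There is a finite decomposition

$$\chi M=\sum_ia_i\,e_ie_i^T \tag{15}$$

with constant unit vectors $e_i$ and smooth compactly supported $a_i\ge0$. To see this, take a basis of the symmetric matrices consisting of positive semidefinite rank-one matrices. Its sum is positive definite, so a congruence carries the sum to $M(z_0)$ for any given $z_0$. The coordinates of $M(z)$ in the transformed basis are smooth, and they are positive near $z_0$. A finite partition of unity on $\operatorname{supp}\chi$ gives (15).

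For an admissible field $\hat B$, the Sherman–Morrison formula reads

$$(\hat B^{-1}+a\,ee^T)^{-1}=\hat B-\theta\,\frac{\hat Be\,e^T\hat B}{e\cdot\hat Be},\qquad\theta=\frac{a\;e\cdot\hat Be}{1+a\;e\cdot\hat Be}\in[0,1).$$

Add the terms of (15) one at a time. Lemmas 5 and 1(ii) give $C(I,B_k)=0$, for every choice of $p$.

Trajectories of $B_k$ are unique and depend continuously on the force and the initial point, which range over a compact set. Taking $p=k$, we can therefore choose $\Psi_k\in\mathcal G$ with $\|\Psi_k\|_k\le1/k$ and the following property. Every curve in $\mathcal T_k(\Psi_k^*I)$ is uniformly within $1/k$ of the $B_k$-trajectory with the same force and initial point.

Set $\Phi_k=\Psi_k^{-1}$. Since $\|\cdot\|_p$ increases with $p$, we have $\|\Phi_k\|_p\to0$ for every $p<\infty$. In the coordinate $z=g^{-1}(x)$, the latent ascent through $g\circ\Phi_k$ is

$$\dot z=D\Psi_k^{-1}D\Psi_k^{-T}\,\nabla(f\circ g)=(\Psi_k^*I)\big(z,\nabla(f\circ g)(z)\big),$$

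where $D\Psi_k^{-1}$ denotes the inverse of the matrix $D\Psi_k(z)$.

Let $K$ and $L$ be as in the definition of emulation. Choose a cutoff $\chi_0$ equal to one near $g^{-1}(K)$ and supported in the preimage of the unit neighborhood of $K$. There is an integer $L'\ge L$, independent of $f$, that bounds the forces $\alpha=\chi_0\nabla(f\circ g)$, their Lipschitz constants, and the initial points.

Since $0\le B_k\le I$, the $B_k$-trajectories with these data remain in a fixed ball up to time $L$. On this ball $B_k\to B$ uniformly and $B$ is Lipschitz. By Gronwall's inequality, they converge to the $B$-trajectories, uniformly in the data. By the choice of $\Psi_k$, so do the trajectories of $\Psi_k^*I$.

If the $A$-ascent stays in $K$ on $[0,T]$, then for large $k$ the approximating curve stays in the region where $\chi_0=1$. Its image under $g$ is therefore the latent ascent through $g\circ\Phi_k$. Uniform continuity of $g$ on compact sets gives emulation. $\square$

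*Proof that (b) implies (c).* The inverses $\Phi_j^{-1}\circ g^{-1}$ converge uniformly to $g^{-1}$. $\square$

*Proof that (c) implies (a).* Fix $x_0\in X$ and $\xi\in\mathbb R^N$, and take $f(x)=\xi\cdot x$. Let $x(t)$ be the $A$-ascent from $x_0$ on a short time interval. Let $x_j$ be the latent ascent through $g_j$, and put $z_j=g_j^{-1}(x_j)$. Since $z_j$ is a Euclidean gradient ascent,

$$|z_j(t)-z_j(0)|^2\le t\int_0^t|\dot z_j|^2=t\,\big(f(x_j(t))-f(x_0)\big).$$

Let $j\to\infty$, divide by $t^2$, and let $t\to0$. At the point $g^{-1}(x_0)$, with $y=Dg^T\xi$, we obtain $|By|^2\le y\cdot By$. Since $y$ is arbitrary and $B$ is symmetric, every eigenvalue of $B$ lies in $[0,1]$. $\square$

### A.2. Proof of Theorem 2

We construct maps whose Jacobian is close to $B$ at all points that the iteration is likely to visit.

*Proof.* We first factor $B$ into shears. Rank-one matrices of trace zero span the traceless matrices. Choose a basis $E_1,\dots,E_{N^2-1}$ of this kind. By the inverse function theorem, $(t_i)\mapsto\prod_i(I+t_iE_i)$ is a diffeomorphism from a neighborhood of zero onto a neighborhood of $I$ in $SL(N)$. For a large integer $r$, the field $B^{1/r}$ takes values in that neighborhood. Hence

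$$B(z)=\big(I+u_m(z)n_m^T\big)\cdots\big(I+u_1(z)n_1^T\big) \tag{16}$$

for some $m$, constant vectors $n_i\neq0$, and smooth compactly supported fields $u_i\perp n_i$.

Choose an integer $J\ge2$ with $2^{m(L+2)}/(J-1)\le\epsilon$. For each $\omega\in\{1/J,\dots,(J-1)/J\}$, choose a smooth $1$-periodic function $G_\omega$ with

$$G_\omega(\tau)=\tau^2/2\qquad\text{on }\Big[\omega-1+\frac1{8J},\ \omega-\frac1{8J}\Big].$$

Let $\Phi_{\omega,i}$ be the map of Lemma 2 for $\varphi(z)=n_i\cdot z$, the single column $u_i$, and the profile $G_\omega$. The frequency $j$ will be chosen last. Our list consists of the maps

$$\Phi_\omega=\Phi_{\omega,m}\circ\dots\circ\Phi_{\omega,1}\in\mathcal G .$$

They and their inverses move points by $O(1/j)$.

Running (1) requires one evaluation of $\Phi_\omega^{-1}$ and $L+1$ evaluations of $\Phi_\omega$ and its Jacobian. This amounts to $m(L+2)$ calls to individual factors or their inverses. A call to factor $i$ at a point $z$ is *good* for $\omega$ if

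$$\operatorname{dist}(j\,n_i\cdot z,\ \omega+\mathbb Z)>\frac1{4J}.$$

For given $i$ and $z$, this fails for at most one $\omega$.

Take $j$ so large that $j\,n_i\cdot z$ changes by less than $1/(8J)$ along the orbits in Lemma 2, for all $i$ and $\omega$. At a good call, the orbits starting near $z$ then remain in a slab on which the generating field equals

$$v\big[\tfrac12(\,\cdot-k/j)^2,\ u_i\big],\qquad k\in\big\{\lfloor j\,n_i\cdot z\rfloor,\ \lfloor j\,n_i\cdot z\rfloor+1\big\}.$$

These two fields do not depend on $\omega$. A good call therefore returns one of two answers, each consisting of a value and a Jacobian, and both are determined independently of $\omega$.

Now fix $g,f,x$ and $\lambda$. Following both possible answers at each call produces a binary tree with fewer than $2^{m(L+2)}$ calls. This tree does not depend on $\omega$. By the choice of $J$, all its calls are good for all but a fraction $\epsilon$ of the values of $\omega$. For each such $\omega$, induction shows that the actual run follows a branch of the tree and makes only good calls.

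At a good call $G_\omega''=1$. Equations (6) and (16) then give $D\Phi_\omega=B+O(1/j)$ at each iterate. Since $B$ is symmetric, the iterates satisfy

$$z^{(0)}=g^{-1}(x)+O(1/j),\qquad z^{(t+1)}=z^{(t)}+\lambda B(z^{(t)})\nabla F(z^{(t)})+O(1/j).$$

The constants are independent of $g,f,x$ and $\lambda$. The update map in (4) has a Lipschitz constant bounded in terms of $B$ and $L$. Hence $z^{(t)}=\bar z^{(t)}+O(1/j)$ for $t\le L$. Finally, $g^{-1}(x^{(t)})=\Phi_\omega(z^{(t)})=z^{(t)}+O(1/j)$. Choosing $j$ large enough proves the theorem. $\square$
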